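# A Short Proof of the Sample Bounds for Layered Shapley Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value of a data point can be estimated by sampling coalitions of each size separately. Watson et al. (2023) gave sufficient sample sizes for this method in three settings: strongly convex learning, and Stochastic Gradient Descent (SGD) with convex and non-convex losses. We derive all three guarantees on the Shapley value from one application of Hoeffding's inequality. The sample sizes are unchanged, and the failure probability improves from $b$ to $b/n$ on $n$ data points. For SGD, the proof needs no stability theorem or variance bound, and it holds for every ordering of the data. We also examine the accompanying claims about individual coalition sizes. The claim for convex SGD has a short proof. The claim for strongly convex learning is false with its stated constant, and we correct it.

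## 1 Introduction

Data valuation asks how much each training point contributes to a learned model. The Shapley value (Shapley 1953; Ghorbani and Zou 2019) answers this by averaging the effect of the point over subsets of the other data, called *coalitions*. Each evaluation requires training, so it is important to know how many coalitions must be sampled.

The main result of Watson et al. (2023) gives such a number for each coalition size, or *layer*, in three learning settings (their Theorems 2, 4 and 7). Their proofs make every layer accurate and then take a union bound. For SGD, this requires the stability theory of Hardt, Recht and Singer (2016), two second-moment lemmas and Bernstein's inequality. The non-convex case also requires optimizing a burn-in time in the stability bound.

**Our Contributions.** We show that the guarantee on the Shapley value does not require accurate layers. The layers are sampled independently, so their errors average out. A sample size proportional to $1/k$ in layer $k$ is then enough *even if marginal contributions do not decay with $k$*, because $1+\dots+(n-1)\le n^2/2$.

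Both SGD sample sizes of Watson et al. contain a term proportional to $1/k$. To check that its coefficient is large enough, we only need to know how far SGD can travel from its starting point. Thus the triangle inequality replaces the stability analysis. The same concentration step handles strongly convex learning, where we prove the one stability estimate that is needed.

Theorems 2 and 4 of Watson et al. also assert a guarantee for each layer. We prove this separately for convex SGD. For strongly convex learning we give a counterexample to the stated constant, and show that 16 times as many samples suffice. The guarantee on the Shapley value needs no such increase. All proofs are in the Appendix.

## 2 Technical Background

### 2.1 The Shapley value

Let $D$ be a dataset of $n\ge2$ points, and fix $i\in D$. The test loss $\mathcal L(w)$ of a model $w$ is the average of a loss $\ell(w,z)$ over a test set. If training on $S$ gives $w$ and training on $S\cup i$ gives $w'$, the marginal contribution of $i$ is $v_i(S)=\mathcal L(w)-\mathcal L(w')$.

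**Definition 1.** Layer $k$ consists of the $k$-element subsets of $D\setminus\{i\}$, and $\phi_i^k$ is the mean of $v_i(S)$ over this layer. The Shapley value of $i$ is $\varphi_i=\frac1n\sum_{k=0}^{n-1}\phi_i^k$.

An estimate is an *$(a,b)$-approximation* if its absolute error is at least $a$ with probability at most $b$. Throughout, $a>0$, $0<b<1$ and
$$\Lambda=\ln\frac{2n}{b}.$$

### 2.2 Machine learning

A function $f$ is *$L$-Lipschitz* if $|f(u)-f(v)|\le L\|u-v\|$, and *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. It is *$\mu$-strongly convex* if, for $t\in[0,1]$,
$$f((1-t)u+tv)\le(1-t)f(u)+tf(v)-\tfrac{\mu}{2}t(1-t)\|u-v\|^2 .$$

Given data points $z_1,\dots,z_T$ and step sizes $\alpha_t\ge0$, SGD computes $w_t=w_{t-1}-\alpha_t\nabla\ell(w_{t-1},z_t)$ in $\mathbb R^d$ and returns $w_T$.

### 2.3 Standard inequalities

The guarantees on the Shapley value use one outside result.

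**Hoeffding's inequality** (Hoeffding 1963). If the $Y_j$ are independent and $|Y_j|\le r_j$, then
$$\Pr\Big(\Big|\sum_j(Y_j-\mathbb EY_j)\Big|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2\sum_jr_j^2}\Big).$$

Two more are used only for the statements about a single layer under SGD.

**Bernstein's inequality** (Boucheron, Lugosi and Massart 2013, Chapter 2). If $X_1,\dots,X_m$ are independent, $\operatorname{Var}X_j\le\sigma^2$ and $|X_j-\mathbb EX_j|\le M$, then their average $\bar X$ satisfies
$$\Pr(|\bar X-\mathbb E\bar X|\ge a)\le2\exp\Big(-\frac{ma^2}{2\sigma^2+2Ma/3}\Big).$$

**Co-coercivity** (Nesterov 2004, Theorem 2.1.5). If $f$ is convex and $\beta$-smooth on $\mathbb R^d$, then
$$\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\tfrac1\beta\|\nabla f(u)-\nabla f(v)\|^2 .$$

## 3 Layered Approximation and Strongly Convex Optimization

We analyze the estimator of Watson et al. without modification.

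> **Algorithm 1: Layered estimate of $\varphi_i$.**
> 1. In each layer $k$, draw $m_k\ge1$ uniformly random coalitions. All draws, within and across layers, are independent.
> 2. For each drawn coalition $S$, compute the *sample* $X=v_i(S)$.
> 3. Let $\hat\phi_i^k$ be the average sample in layer $k$, and return $\hat\varphi_i=\frac1n\sum_k\hat\phi_i^k$.

The sample sizes below are undefined for $k=0$, and in the non-convex case also for $k=1$. Watson et al. set these layers to zero in both $\varphi_i$ and $\hat\varphi_i$. One may instead evaluate them exactly. Either way they contribute no error, and we call any layer with no error *exact*.

**Lemma 1.** *Suppose that samples in layer $k$ satisfy $|X|\le R_k$, and that*
$$\sum_k\frac{R_k^2}{m_k}\le\frac{n^2a^2}{2\Lambda},$$
*where exact layers may be omitted from the sum. Then $\hat\varphi_i$ is an $(a,b/n)$-approximation of $\varphi_i$.*

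### 3.1 Sample size for strongly convex optimization

Let the models form a closed convex subset $W$ of a Hilbert space, and let each $\ell(\cdot,z)$ be $LC$-Lipschitz on $W$. Training on $S$ minimizes one of two objectives over $W$:

- **(i)** the average loss on $S$, where each loss is $\lambda$-strongly convex;
- **(ii)** the average loss on $S$ plus $\lambda\|w\|^2$, where each loss is convex.

Watson et al. state form (i), and cite a theorem of Bousquet and Elisseeff (2002) about form (ii). We cover both.

The constant $LC$ arises when the loss is $L$-Lipschitz in the prediction and the reproducing kernel satisfies $\zeta(z,z)\le C^2$. Watson et al. print $\zeta(z,z)\le C$, which implies this for $C\ge1$. For small $C$ the square is needed, as in the theorem they cite. Otherwise, replacing $(\zeta,\lambda)$ by $(s\zeta,s\lambda)$ would multiply the sample size by $s^2$ without changing the learning problem.

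**Theorem 1** (Watson et al., Theorem 2). *In either setting, if*
$$m_k\ge\frac{L^4C^4}{8\lambda^2a^2k^2}\,\Lambda\qquad(1\le k\le n-1),\tag{1}$$
*then $\hat\varphi_i$ is an $(a,b/n)$-approximation, and hence an $(a,b)$-approximation, of $\varphi_i$.*

The original statement also claims that (1) suffices in each layer. That claim needs a larger constant.

**Proposition 1.** *In both settings, (1) can hold while $\hat\phi_i^k$ fails to be an $(a,b/n)$-approximation of $\phi_i^k$. Sixteen times the bound in (1) always suffices.*

## 4 Convex and Non-convex Optimization with SGD

A sample now compares two runs of SGD, one on $S$ and one on $S\cup i$. They share a starting point, and each takes at most $T\ge1$ steps, where $T$ may depend on the layer. Each $\ell(\cdot,z)$ is differentiable and $L$-Lipschitz, and the losses of the returned models lie in $[0,G]$.

Watson et al. treat the randomness of SGD in two ways. With *fixed subsequences*, the data sequences for each coalition are chosen once. With *expected utility*, $\phi_i^k$ also averages over the sequences, and we let each sample draw its own. In both cases the samples are independent with mean $\phi_i^k$, so Lemma 1 applies.

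**Lemma 2.** *Suppose the step sizes of each run in layer $k$ sum to at most $A_k$, and let $R_k=\min\{G,2L^2A_k\}$. If*
$$m_k\ge\frac{R_k^2}{ka^2}\,\Lambda$$
*in every layer that is not exact, then $\hat\varphi_i$ is an $(a,b/n)$-approximation of $\varphi_i$.*

The lemma assumes no relation between the data sequences of the two runs.

### 4.1 Sample complexity for convex SGD

A statement about a single layer does need such a relation. Call a gradient step *shared* if both runs take it at the same time, with the same data point and step size. Let $N$ count all other gradient steps in the two runs. We call the runs *coupled* if $\mathbb EN\le2T/k$ for a sample from layer $k$. This includes both constructions used by Watson et al.:

- **Insertion.** The point $i$ is inserted at an arbitrary position in each pass through $S$, and the run on $S$ takes a null step there. With at least one full pass, $N\le\lceil T/(k+1)\rceil\le2T/k$.
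- **Random sequences.** Each sample draws a uniformly random sequence from $S\cup i$, and the run on $S$ takes a null step or uses a substitute wherever $i$ occurs. Then $\mathbb EN\le2T/(k+1)$.

**Theorem 2** (Watson et al., Theorem 4). *Suppose the loss is convex and $\beta$-smooth, $\alpha_t\le2/\beta$, and*
$$m_k\ge\Big(\frac{32T^2L^4}{\beta^2k^2}+\frac{8GTL^2}{k\beta}+\frac{4Ga}{3}\Big)\frac{\Lambda}{a^2}\qquad(1\le k\le n-1).\tag{2}$$
*Then $\hat\varphi_i$ is an $(a,b/n)$-approximation of $\varphi_i$. For coupled runs, each $\hat\phi_i^k$ is also an $(a,b/n)$-approximation of $\phi_i^k$.*

### 4.2 Sample complexity for expected utility

Theorem 2 already covers expected utility, with one pair of runs per coalition. Watson et al. also give a general reduction that uses $h$ pairs per coalition. Treating all these runs together shortens its proof too.

**Theorem 3** (compare Watson et al., Theorem 5). *Suppose $\mathbb E[\,|X|\mid S\,]\le\epsilon$ for each $S$ in layer $k$. Suppose also that the average of $\mathbb E[X\mid S]$ over $m_k$ drawn coalitions is an $(a/2,b/(2n))$-approximation of $\phi_i^k$. Replace each of these expectations by the average of $h$ fresh samples. The result is an $(a,b/n)$-approximation of $\phi_i^k$ whenever*
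$$m_kh\ge\frac{8(G\epsilon+Ga/3)}{a^2}\ln\frac{4n}{b}.\tag{3}$$

The first hypothesis is expected stability in the form used in the original proof. The original requirement $h\ge8a^{-2}(\epsilon^2+G\epsilon+Ga/3)\ln(4nm_k/b)$ implies (3).

### 4.3 Sample complexity for non-convex SGD

Lemma 2 does not use convexity, so only the sum of the step sizes changes.

**Theorem 4** (Watson et al., Theorem 7). *Suppose the loss is $\beta$-smooth and $\alpha_t\le c/t$. For $2\le k\le n-1$, let*
$$H_k=G^{\frac{\beta c}{\beta c+1}}(2cL^2)^{\frac1{\beta c+1}}T^{\frac{\beta c}{\beta c+1}}\,\frac{1+\frac1{\beta c}}{k-1},$$
*and suppose that*
$$m_k\ge2\Lambda\,\frac{2H_k^2+2GH_k+4Ga/3}{a^2}.\tag{4}$$
*Then $\hat\varphi_i$ is an $(a,b/n)$-approximation, and hence an $(a,b)$-approximation, of $\varphi_i$.*

The proof uses only $m_k\ge GH_k\Lambda/a^2$. It does not use smoothness, so any $\beta>0$ may be substituted in $H_k$.

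## 5 Related Work

Maleki et al. (2013) stratified Shapley sampling by coalition size and applied Hoeffding's inequality within each stratum. Watson et al. (2022) combined layered sampling with uniform stability, and Watson et al. (2023) extended that analysis to SGD. Tamine et al. (2026) study the stratified estimator asymptotically, for smooth utilities and randomly drawn players.

Bounding a stratified estimate as a whole, as in Lemma 1, is a known idea. Burgess and Chapman (2021) give an empirical Bernstein bound for stratified Shapley estimation. The closest work to our argument is Wu et al. (2022), who bound the total sample size for general allocations, including $m_k\propto1/(k+1)$. Our contribution is to observe that such a bound, together with the length of the SGD path, gives the guarantees of Watson et al. with their constants and without the stability of SGD.

The deterministic estimates we use are standard. The perturbation argument for Theorem 1 is of the kind used by Bousquet and Elisseeff (2002) and by Chaudhuri, Monteleoni and Sarwate (2011). The bound on the length of a gradient step appears in Hardt, Recht and Singer (2016). The non-expansiveness argument in the single-layer part of Theorem 2 is also theirs.

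## 6 Conclusion

The guarantees for layered Shapley approximation follow from one concentration inequality and an elementary bound on each sample. For SGD, stability is useful for estimating an individual layer, but the stated guarantees on the Shapley value hold without it. In particular, they apply to whichever data order was used to train a released model.

## References

- Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.
- Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. *JMLR* 2: 499–526.
- Burgess, M. A.; and Chapman, A. C. 2021. Approximating the Shapley value using stratified empirical Bernstein sampling. *IJCAI*, 73–81.
- Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. D. 2011. Differentially private empirical risk minimization. *JMLR* 12: 1069–1109.
- Ghorbani, A.; and Zou, J. 2019. Data Shapley: Equitable valuation of data for machine learning. *ICML*.
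- Hardt, M.; Recht, B.; and Singer, Y. 2016. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58: 13–30.
- Maleki, S.; Tran-Thanh, L.; Hines, G.; Rahwan, T.; and Rogers, A. 2013. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265.
- Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.
- Shapley, L. S. 1953. A value for $n$-person games. *Contributions to the Theory of Games II*, 307–317.
- Tamine, M.; Heymann, B.; Vono, M.; and Loiseau, P. 2026. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374.
- Watson, L.; Andreeva, R.; Yang, H.-T.; and Sarkar, R. 2022. Differentially private Shapley values for data evaluation. arXiv:2206.00511.
- Watson, L.; Kujawa, Z.; Andreeva, R.; Yang, H.-T.; Elahi, T.; and Sarkar, R. 2023. Accelerated Shapley value approximation for data evaluation. arXiv:2311.05346.
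- Wu, M.; Jia, R.; Lin, C.; Huang, W.; and Chang, X. 2022. Variance reduced Shapley value estimation for trustworthy data valuation. arXiv:2210.16835.

## Appendix

### Proof of Lemma 1

A sample $X$ from layer $k$ enters $\hat\varphi_i$ as $X/(nm_k)$, which has absolute value at most $R_k/(nm_k)$. Over the layers that are not exact, the squares of these bounds sum to
$$\frac1{n^2}\sum_k\frac{R_k^2}{m_k}\le\frac{a^2}{2\Lambda}.$$
Since $\mathbb E\hat\varphi_i=\varphi_i$, Hoeffding's inequality bounds the failure probability by $2e^{-\Lambda}=b/n$. ∎

### Proof of Theorem 1

**Bounding one sample.** Let $|S|=k\ge1$, and let $w,w'$ be the models trained on $S$ and $S\cup i$. Write $\ell_S$ for the average loss on $S$ and $F$ for the objective on $S\cup i$. Set
$$\text{(i)}\quad g=\frac{\ell(\cdot,i)}{k+1},\ \ \mu=\lambda;\qquad\qquad\text{(ii)}\quad g=\frac{\ell(\cdot,i)-\ell_S}{k+1},\ \ \mu=2\lambda .$$
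In both cases $F$ is $\mu$-strongly convex, $w$ minimizes $F-g$, and $g$ is $\mu r$-Lipschitz with $r=LC/(\lambda(k+1))$.

Put $\delta=\|w-w'\|$ and $\Delta=F(w)-F(w')$. For $u=(1-t)w+tw'$ with $0<t<1$, strong convexity gives
$$F(u)\le F(w)-t\Delta-\tfrac\mu2t(1-t)\delta^2 .$$
We compare this with two lower bounds on $F(u)$.

- Since $w'$ minimizes $F$, we have $F(u)\ge F(w)-\Delta$. Dividing by $1-t$ and letting $t\to1$ gives $\Delta\ge\mu\delta^2/2$.
- Since $w$ minimizes $F-g$, we have $F(u)\ge F(w)-\mu rt\delta$. Dividing by $t$ and letting $t\to0$ gives $\mu r\delta\ge\Delta+\mu\delta^2/2$.

Hence $\delta\le r$, and
$$|v_i(S)|\le R_k:=\frac{L^2C^2}{\lambda(k+1)}.\tag{5}$$

**Summing over layers.** Layer $n-1$ has one coalition, so it is exact. By (1) and (5),
$$\frac{R_k^2}{m_k}\le\frac{a^2}{2\Lambda}\cdot\frac{16k^2}{(k+1)^2}.$$
To apply Lemma 1, it remains to check that $\sum_{k=1}^{n-2}16k^2/(k+1)^2\le n^2$. For $n=2,3,4$ the sums are $0$, $4$ and $100/9$. Each further increase of $n$ adds a term with $k\ge3$ on the left and adds $2k+3$ on the right. The inequality is preserved because
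$$(2k+3)(k+1)^2-16k^2=(k-3)(2k^2-3k-1)\ge0 .\qquad∎$$

### Proof of Proposition 1

Sixteen times the bound in (1) gives $m_k\ge2R_k^2\Lambda/a^2$ by (5). Hoeffding's inequality in layer $k$ then bounds the failure probability by $b/n$.

For the counterexample, take constant predictors $w\in W=[0,1/5]$, with $\zeta\equiv1$ and $C=1$. A data point is a pair $(p,y)$ with $p\in\{0,1\}$.

- In setting (i), use the loss $p|w-y|+w^2/2$, with $L=6/5$ and $\lambda=1$.
- In setting (ii), use the loss $p|w-y|$, with $L=1$ and $\lambda=1/2$.

Let $n=19$. The point $i$ and one other point $j$ equal $(1,1)$, and the rest equal $(0,0)$. The only test point is $(1,1/10)$. In both settings, the trained model is the fraction of training points equal to $(1,1)$, provided this fraction lies in $W$.

Exactly half of the coalitions in layer $k=9$ contain $j$. For these, adding $i$ moves the model from $1/9$ to $1/5$, so $v_i(S)\le-4/45$. For the others, it moves the model from $0$ to $1/10$, so $v_i(S)\ge19/200$. Thus $v_i(S)$ takes two equally likely values, more than $0.18$ apart.

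Choose $a=0.09$ and $b=38e^{-5}$, so that $\Lambda=5$. The right side of (1) is below $2$ in setting (i) and below $4$ in setting (ii), so $m_9=5$ is allowed. All five samples agree with probability $1/16$, and the error then exceeds $a$. But $1/16>2e^{-5}=b/n$. ∎

### Proof of Lemma 2

Gradients have norm at most $L$, so each run ends within $LA_k$ of the common starting point. The two test losses therefore differ by at most $2L^2A_k$. They also lie in $[0,G]$, so $|X|\le R_k$. Finally,
$$\sum_k\frac{R_k^2}{m_k}\le\frac{a^2}{\Lambda}\sum_{k=1}^{n-1}k\le\frac{n^2a^2}{2\Lambda},$$
and Lemma 1 applies. ∎

### Proof of Theorem 2

**The Shapley value.** Take $A_k=2T/\beta$ in Lemma 2. Then $R_k^2\le G\cdot4TL^2/\beta$, so the middle term of (2) alone suffices.

**A single layer.** Suppose a shared step is taken from models $u,v$, and let $q=\nabla\ell(u,z_t)-\nabla\ell(v,z_t)$. Co-coercivity gives
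$$\|u-v-\alpha_tq\|^2\le\|u-v\|^2-\alpha_t(2/\beta-\alpha_t)\|q\|^2\le\|u-v\|^2 .$$
Every other gradient step increases the distance between the runs by at most $2L/\beta$. Hence $|X|\le2L^2N/\beta$. For coupled runs,
$$\operatorname{Var}X\le\mathbb EX^2\le G\,\mathbb E|X|\le\frac{4GTL^2}{k\beta}.$$
Bernstein's inequality with $M=2G$, followed by (2), bounds the failure probability by
$$2\exp\Big(-\frac{m_ka^2}{8GTL^2/(k\beta)+4Ga/3}\Big)\le\frac bn .\qquad∎$$

### Proof of Theorem 3

Condition on the drawn coalitions. The $m_kh$ samples are independent. Each has variance at most $G\epsilon$, since $X^2\le G|X|$, and lies within $2G$ of its mean. By Bernstein's inequality and (3), their average differs from its conditional mean by at least $a/2$ with probability at most
$$2\exp\Big(-\frac{m_kha^2}{8(G\epsilon+Ga/3)}\Big)\le\frac b{2n}.$$
By hypothesis, that conditional mean differs from $\phi_i^k$ by at least $a/2$ with probability at most $b/(2n)$. Adding the two probabilities proves the claim. ∎

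### Proof of Theorem 4

Since $\sum_{t\le T}1/t\le1+\ln T$, we may take $A_k=c(1+\ln T)$ in Lemma 2. Let $\theta=\beta c/(\beta c+1)\in(0,1)$, so that $1/\theta=1+1/(\beta c)$. From $e^x\ge1+x$,
$$(1+\ln T)^{1-\theta}\le1+\ln T\le\frac{1+\theta\ln T}{\theta}\le\frac{T^\theta}{\theta}.$$
The minimum of two positive numbers is at most any weighted geometric mean of them, so
$$R_k=\min\{G,\,2cL^2(1+\ln T)\}\le G^\theta(2cL^2)^{1-\theta}\,\frac{T^\theta}{\theta}=(k-1)H_k .$$
Together with $R_k\le G$, this gives $R_k^2/k\le GH_k$. By (4), $m_k\ge GH_k\Lambda/a^2$, and Lemma 2 applies. ∎
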